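# Uniqueness of Performance Attribution Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attributing a drop in model performance to $X$ shift or $Y\mid X$ shift requires a population on which to compare the training and target distributions. This population is usually a modeling choice, and under existing choices an irrelevant feature can reverse the attribution. We prove that four requirements leave no choice. The attribution should be correct when there is no $X$ shift, ignore outcomes outside the common support, be unaffected by irrelevant features, and pass the two-point test for $\sqrt n$-estimability. Exactly one attribution qualifies: it compares the two distributions under the geometric mean $\sqrt{pq}$ of their feature densities. We assume no symmetry, additivity or weighting form. The proof describes all diagnostics that meet the last two requirements, and shows that no coherent attribution meets all four for $K\ge3$ distributions. In that case the best rate attainable with an invariant shared distribution is $n^{-1/K}$.

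## 1 Introduction

A model that degrades after deployment may be receiving different inputs, or the same inputs may now lead to different outcomes. The first explanation suggests reweighting or covering new inputs, and the second suggests new labels or features. Cai, Namkoong and Yadlowsky [1] introduced the distribution shift decomposition (DISDE) to measure each contribution. Conditional risks can be compared only where both distributions have data, so they compare them under a *shared distribution* $S$ of the features.

Which $S$ should be used? The authors of [1] list three candidates and note that the choice is not unique. The question is an old one. It is the reference-group problem of the Oaxaca–Blinder decomposition [2, 3], where the choice can reverse conclusions [4]. It is also the problem of choosing a causal estimand under limited overlap [5, 6].

We show that the question has a definite answer once two demands are combined. First, a feature unrelated to the loss and to all other features, such as a device identifier, should not change the diagnosis, even if its own distribution shifts. Second, the diagnosis should be estimable at the $\sqrt n$ rate, at least by an analyst who is told that the truth is one of two given possibilities. Either demand alone admits infinitely many decompositions. Together they admit one.

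A heuristic suggests the answer. Suppose the shared density at $x$ is a function of the $K$ feature densities at $x$. Invariance pushes this function toward the form $\prod_i p_i^{t_i}$ with $\sum_i t_i=1$. Importance weights of uniformly bounded variance require every $t_i\ge1/2$. Hence $K=2$ and $t_1=t_2=1/2$. The main work of the paper is to reach this conclusion for *arbitrary* functionals of the distributions, which need not involve a shared distribution at all.

Our contributions are the following.

- We prove that the attribution is unique, for expected losses and for nonlinear performance metrics (Theorem 1).
- We show that every invariant and stable diagnostic compares two distributions only through their geometric mean (Theorem 2).
- We settle the extension to more than two distributions, a limitation noted in [1]. It is impossible under our requirements (Theorem 3), and the optimal rate for invariant shared distributions is $n^{-1/K}$ (Theorem 4).
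- We give an asymptotically normal estimator that needs no bound on the density ratio (Proposition 3).

Earlier work, including other appearances of the geometric mean, is discussed in Section 5. Proofs are in the appendices.

## 2 Determining the decomposition

Let $P$ and $Q$ be the training and target distributions, with feature densities $p$ and $q$. Let $L$ be the loss of a fixed model, and let $R_P(x)$ and $R_Q(x)$ be its conditional means. For a shared distribution $S$, put $\theta_P=E_S R_P(X)$ and $\theta_Q=E_SR_Q(X)$. The decomposition of [1] is

$$E_QL-E_PL=\underbrace{\theta_P-E_PL}_{X\text{ shift }(P\to S)}+\underbrace{\theta_Q-\theta_P}_{Y\mid X\text{ shift}}+\underbrace{E_QL-\theta_Q}_{X\text{ shift }(S\to Q)}. \tag{1}$$

For a motivating example, let $X$ be binary with $p=(0.9,0.1)$, $q=(0.1,0.9)$, $R_P=(0.3,0.3)$ and $R_Q=(0.1,0.5)$. The error rises by $0.16$. Now also record which of two devices logged each observation. Within each domain, the device is independent of $(X,L)$. Table 1 shows that under all three choices in [1], this feature decides whether $Y\mid X$ shift is harmful, absent or beneficial.

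| Shared density $s\propto$ | Device not recorded | Device 1 logs 100% of $P$, 10% of $Q$ | Device 1 logs 10% of $P$, 100% of $Q$ |
|---|---|---|---|
| $pq/(p+q)$ | $0$ | $0.13$ | $-0.13$ |
| $\min(p,q)$ | $0$ | $0.16$ | $-0.16$ |
| $(p+q)\mathbf 1\{0.1\le p/q\le10\}$ | $0$ | $0.20$ | $-0.20$ |
| $\sqrt{pq}$ | $0$ | $0$ | $0$ |

*Table 1: The $Y\mid X$ term. The total degradation is $0.16$ throughout.*

### 2.1 Requirements on a diagnostic

We let $L$ take values in a fixed standard Borel space. It may be the loss, or a richer record such as the prediction together with the label.

A *problem* is a tuple $\mathbf P=(P_1,\dots,P_K)$ of laws of $(X,L)$, with $X$ in any standard Borel space, whose feature densities $p_i$ have positive *overlap*

$$\omega(\mathbf P)=\int\min_i p_i .$$

Densities are taken with respect to any dominating measure. We write $\mathcal C=\{\min_i p_i>0\}$ for the common support and $T$ for a uniformly drawn domain label. When $K=2$ we write $\mathbf P=(P,Q)$. The Hellinger distance is given by $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, and $H^2$ is summed over the entries of a tuple.

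A *diagnostic* is any bounded real function $F$ of the problem. Fix a function $\Psi$ of two laws of $L$ that is Lipschitz in total variation. It specifies the comparison we would report if there were no $X$ shift. For the $Y\mid X$ term with a bounded loss, $\Psi$ is the difference of means.

**(A1) Agreement.** If $P_X=Q_X$, then $F(P,Q)=\Psi(P_L,Q_L)$.

**(A2) No extrapolation.** $F$ is unchanged when the conditional laws of $L$ given $X=x$ are altered for $x\notin\mathcal C$.

**(A3) Invariance.**

- (a) If $Z$ is a function of $X$ and $X\perp (T,L)\mid Z$, replacing $X$ by $Z$ does not change $F$. We call such a reduction *lossless*.
- (b) If $U\perp(X,L)\mid T$, replacing $(X,U)$ by $X$ does not change $F$. We call such a feature $U$ *irrelevant*.

**(A4) Stability.** For each $\kappa>0$ there is $M_\kappa<\infty$ such that
$$|F(\mathbf P)-F(\mathbf P')|\le M_\kappa H(\mathbf P,\mathbf P')$$
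for all problems on a common space with overlap at least $\kappa$.

Requirements (A1) and (A2) are the principles behind DISDE, and (A3a) covers relabeling and the removal of pure noise. Every row of Table 1 satisfies these three. Requirement (A4) is equivalent to $\sqrt n$-estimability in all two-point models (Proposition 2). The constant $M_\kappa$ may grow arbitrarily fast as $\kappa\to0$.

### 2.2 Deriving the shared distribution

Define the *geometric shared distribution* $S$ by

$$s=\frac{\sqrt{pq}}{\rho},\qquad \rho=\int\sqrt{pq}\ \ge\ \omega(P,Q). \tag{2}$$

Let $P^S$ and $Q^S$ be obtained from $P$ and $Q$ by replacing the feature marginal with $S$ and keeping the conditional law of $L$.

**Theorem 1.** *For $K=2$, exactly one diagnostic satisfies (A1)–(A4). It is*
$$F(P,Q)=\Psi\big(P^S_L,\,Q^S_L\big),$$
*with $S$ given by (2). In particular, the only $Y\mid X$ term satisfying (A1)–(A4) is*
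$$\frac{\int\sqrt{pq}\,(R_Q-R_P)}{\int\sqrt{pq}}.$$

Taking $\Psi$ to be the mean of its first or second argument determines $\theta_P$ and $\theta_Q$, and so all three terms of (1). The theorem also covers F1-score, AUC and worst-group loss, once their denominators are floored at a positive constant.

No requirement is redundant. For the $Y\mid X$ term:

- the zero function violates only (A1);
- the total degradation violates only (A2);
- the choice $s\propto\min(p,q)$ violates only (A3);
- the choices $s\propto p^{t}q^{1-t}$ with $t\in(0,1)\setminus\{1/2\}$ violate only (A4).

The proof rests on a symmetry that (A3) and (A4) imply jointly. Fix a domain $i$, a bounded measurable function $h$, and $\varepsilon>0$ with $\varepsilon e^{\|h\|_\infty}<1$. Let $\mathbf P[i,h,\varepsilon]$ be the problem with one more feature $U\in\{\circ,+,-\}$, drawn as follows given $(X,L)$.

- In domain $i$, $U=\circ$ with probability $\varepsilon e^{h(X)}$, and otherwise $U=+$.
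- In every other domain, $U=\circ$ with probability $\varepsilon e^{-h(X)}$, and otherwise $U=-$.

**Proposition 1 (square-root law).** *Let $K\ge2$. If $F$ satisfies (A3) and (A4), then $F(\mathbf P[i,h,\varepsilon])=F(\mathbf P)$.*

For nonconstant $h$, the feature $U$ depends on $X$ and is not irrelevant. The proposition says that $F$ nevertheless cannot detect multiplication of $p$ by $e^h$ together with division of $q$ by $e^h$. Choosing $e^h=\sqrt{q/p}$ removes the $X$ shift on the common support, which leads to Theorem 1.

### 2.3 Generalization to other diagnostics

An analyst may want more than (1), for instance a measure of how unevenly the $Y\mid X$ shift is spread over inputs. Such diagnostics need not satisfy (A1) or (A2).

Let $k_P(x)$ and $k_Q(x)$ be the conditional laws of $L$. Let $\Lambda_P$ be the law of $k_P(X)$ under $P$, and $\Lambda_Q$ the law of $k_Q(X)$ under $Q$. Let $\Lambda_S$ be the joint law of $(k_P(X),k_Q(X))$ under the distribution (2).

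**Theorem 2.** *For $K=2$, every diagnostic satisfying (A3) and (A4) is a function of $(\Lambda_P,\Lambda_Q,\Lambda_S)$.*

Each of $\Lambda_P$ and $\Lambda_Q$ describes one domain by itself. Every comparison at matching feature values therefore passes through the geometric shared distribution.

### 2.4 Comparing three or more distributions

With several sites or time periods, one would like $Y\mid X$ terms $F_{ij}$, $i\ne j$, that add up along chains. Each term may depend on all $K$ distributions.

**Theorem 3.** *Let $K\ge3$ and $L\in\{0,1\}$. No family of diagnostics $F_{ij}$ satisfies (A3), (A4) and all of the following:*

1. *$F_{ij}=E_{P_j}L-E_{P_i}L$ when all $K$ feature marginals are equal;*
2. *$F_{ij}$ is unchanged when conditional laws of $L$ are altered on $\{p_ip_j=0\}$;*
3. *$F_{ik}+F_{kj}=F_{ij}$ for distinct $i,j,k$.*

Any shared distribution of the form $s\propto\prod_ip_i^{t_i}$, with $t_i>0$ and $\sum_it_i=1$, satisfies everything here except (A4). The obstruction is thus statistical. We quantify it in Section 4.

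## 3 Estimation

Let $K=2$ and $L\in[0,1]$. Up to the factor $\rho$, the importance weights for (2) are $u=\sqrt{q/p}$ under $P$ and $v=\sqrt{p/q}$ under $Q$. They can be unbounded, but every problem satisfies

$$E_Pu^2\le1,\qquad E_Qv^2\le1. \tag{3}$$

They can be learned by training a domain classifier with the exponential loss. Indeed, for any positive function $w$,

$$\mathcal E(w):=E_Pw+E_Q[1/w]-2\rho=\int\Big(\sqrt{pw}-\sqrt{q/w}\Big)^2 .$$

Let $P_n$ and $Q_n$ denote averages over independent samples of size $n$ from the two domains.

**Algorithm 1.**

1. On auxiliary data, fit $\hat w>0$ using the loss $E_Pw+E_Q[1/w]$. Fit regressions $\hat R_P,\hat R_Q$ with values in $[0,1]$.
2. Compute $\hat\rho=\tfrac12(P_n\hat w+Q_n[1/\hat w])$ and
$$\hat\theta_P=\frac{P_n\big[\hat w\,(L-\hat R_P/2)\big]+Q_n\big[\hat R_P/(2\hat w)\big]}{\hat\rho}.$$
3. Compute $\hat\theta_Q$ by exchanging $P$ with $Q$ and $\hat w$ with $1/\hat w$.
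4. Report the consecutive differences of $P_nL,\ \hat\theta_P,\ \hat\theta_Q,\ Q_nL$.

This is the usual one-step construction with sample splitting [7], applied to (2).

## 4 Statistical properties

We first justify (A4) by the classical two-point argument [8]. Let $r_n(\mathbf P,\mathbf P')$ be the minimax expected absolute error for estimating $F$ from $n$ observations per domain, when the truth is known to be $\mathbf P$ or $\mathbf P'$.

**Proposition 2.** *A diagnostic satisfies (A4) if and only if, for each $\kappa>0$, the quantity $\sqrt n\,r_n(\mathbf P,\mathbf P')$ is bounded over all $n$ and all pairs of problems with overlap at least $\kappa$.*

The limit theory in [1] assumes that the domain probability is bounded away from $0$ and $1$. Algorithm 1 does not need this assumption, and the supports may differ.

**Proposition 3.** *Suppose that $\|\hat w-u\|_{L^2(P)}$, $\|1/\hat w-v\|_{L^2(Q)}$ and $\|\hat R_P-R_P\|_{L^2(P)}$ tend to zero in probability, and that*
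$$\mathcal E(\hat w)+\|\hat w-u\|_{L^2(P)}\,\|\hat R_P-R_P\|_{L^2(P)}=o_p(n^{-1/2}).$$
*Then*
$$\hat\theta_P-\theta_P=\frac1\rho\left\{P_n\Big[u\Big(L-\frac{R_P+\theta_P}2\Big)\Big]+Q_n\Big[v\,\frac{R_P-\theta_P}2\Big]\right\}+o_p(n^{-1/2}).$$
*Thus $\sqrt n(\hat\theta_P-\theta_P)$ is asymptotically normal with mean zero and variance at most $5/(4\rho^2)$.*

The symmetric statement holds for $\hat\theta_Q$. The two expansions give the joint limit of all three terms.

Finally, we determine the cost of invariance for $K$ domains. It is enough to consider binary losses and finite feature spaces. A *rule* assigns a probability vector $S(\mathbf p)$ to each tuple $\mathbf p=(p_1,\dots,p_K)$ of strictly positive probability vectors. In parallel with (A3), call the rule *invariant* if:

- it commutes with relabeling, and with merging points whose vectors $(p_i(x))_i$ are proportional;
- the first marginal of $S(\mathbf p\otimes\mathbf p')$ is $S(\mathbf p)$.

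The estimands are $\theta_i=E_SR_i(X)$, where $R_i$ is the conditional risk in domain $i$. We give the analyst $n$ labeled observations per domain and also reveal $\mathbf p$, as if unlabeled data were unlimited. Define

$$\mathcal R_n(S)=\sup_{\mathbf p:\ \omega\ge1/2}\ \inf_{\hat\theta}\ \sup_{R_1,\dots,R_K}\ \max_i E|\hat\theta_i-\theta_i|.$$

**Theorem 4.** *Let $K\ge2$ and $n\ge1$.*

*(a) Every invariant rule has $\mathcal R_n(S)\ge n^{-1/K}/(8K)$.*

*(b) Let $S_t\propto\prod_ip_i^{t_i}$ with $t_i>0$ and $\sum_it_i=1$, and put $t_*=\min_it_i$. Then*
$$\frac{n^{-t_*}}{4e}\le\mathcal R_n(S_t)\le4n^{-t_*}.$$

The optimal rate is therefore $n^{-1/K}$, and the equally weighted geometric mean attains it. Part (b) also shows that the exponent behind Theorem 1 is sharp. For $K=2$ and any $\delta>0$, a continuum of invariant rules attains $n^{-1/2+\delta}$.

## 5 Discussion

Under (A1)–(A4), both the existence of a shared distribution and its formula are conclusions. The result applies to any comparison of two populations. For example, let $P$ and $Q$ be the control and treated arms of an unconfounded study with bounded outcomes, propensity score $e$ and conditional effect $\tau$. The only adjusted mean contrast satisfying (A1)–(A4) is

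$$\frac{E\big[\sqrt{e(1-e)}\,\tau\big]}{E\sqrt{e(1-e)}}.$$

### 5.1 Related work

**Attribution and weighting.** Shapley and hierarchical methods [9, 10] divide a performance change among mechanisms or variables, starting from specified counterfactual distributions. We study which counterfactual distribution to start from.

The default choice in [1] corresponds to overlap weights [5, 6], which minimize a variance criterion. Okubo [11] shows that estimands with such non-affine weights can drift when an instrument is adjusted for. Table 1 is an instance of the same phenomenon.

The geometric weights themselves are not new. They give the geometric bridge of Meng and Wong [12]. Together with the exponential loss, they belong to Zhao's beta family [13], and they arise from entropy calibration in [14]. To our knowledge, they have not been shown to be the only possibility among general functionals.

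**Axiomatic results.** Two earlier characterizations are closest to ours.

- Diewert [15] singles out the Walsh price index, whose basket is a geometric mean. He assumes that the basket is a pointwise symmetric mean of two quantity vectors and imposes scale invariance.
- Sandomirskiy, Sung, Tamuz and Wincelberg [16] characterize random coefficients logit through independence of irrelevant decisions, the analogue of (A3b). Read $(\log p_i(x))_i$ as an outcome vector. The version of their theorem with the trivial order then shows that continuous invariant rules, in the sense of Section 4, are mixtures of distributions proportional to $\prod_i p_i^{t_i}$.

Similarly, Mu, Pomatto, Strack and Tamuz [17] obtain mixtures of Rényi divergences from additivity and monotonicity. All of these results start from a basket, a probability-valued rule or an additive functional. Theorems 1–3 assume none of these structures, and estimability takes the place of symmetry in selecting the exponent.

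**Tools.** We represent binary experiments by their log-likelihood ratios, as is classical [18]. The quantile-coupling bound in Lemma 2 is of a standard type [19]. Lemma 3 adapts the usual proof of spectral synthesis at a point [20]. The exchangeability argument for Theorem 4 follows the tradition of Diaconis and Freedman [21].

### 5.2 Limitations and future work

Requirement (A3b) concerns features that are independent of $X$ within each domain. It cannot be extended to all features with $U\perp L\mid(X,T)$. Such a feature can reveal the domain on any chosen set of inputs and so remove that set from the common support. By Lemma 1 below, this can change any $Y\mid X$ term satisfying (A1)–(A3). The choice of features therefore still matters.

Invariance also has a cost in variance. The criterion $\int s^2(1/p+1/q)$ is minimized by the default choice in [1], where it is at least $2/\rho$. For (2) it is at most $2/\rho^2$, so the loss is a factor of at most $1/\rho$.

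Proposition 3 requires accurate nuisance estimates, and we have not studied Algorithm 1 empirically. For $K\ge3$, we leave open the description of all diagnostics that satisfy only (A3) and (A4).

## A Proofs for the decomposition

We prove Theorems 1–3 from Proposition 1, whose proof is deferred to Appendix B. We write $\|\cdot\|$ for the total variation ($L^1$) norm of a signed measure.

**Lemma 1.** *Let $F$ satisfy (A2) and (A3). Suppose that on $\mathcal C$ every $p_i$ is proportional to the density of one distribution $S$ concentrated on $\mathcal C$. Then $F(\mathbf P)=F(\mathbf P^S)$, where $\mathbf P^S$ has every feature marginal replaced by $S$.*

*Proof.* In the problem $\mathbf P$, consider the variable that equals $\circ$ on $\mathcal C$ and equals $X$ elsewhere. Append to $\mathbf P^S$ an irrelevant feature $V$ having the law of this variable in each domain. The new common support is $\mathcal C\times\{\circ\}$. By (A2), we may set $L$ to a constant $l_0$ when $V\ne\circ$.

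Now let $Z=X$ if $V=\circ$, and $Z=V$ otherwise. This reduction is lossless. When $Z\in\mathcal C$, it determines $(X,V)$. When $Z\notin\mathcal C$, it determines $V$, and $X$ has law $S$ independently of $(T,L)$.

The reduced problem is $\mathbf P$ with $L$ set to $l_0$ off $\mathcal C$. By (A2), its value is $F(\mathbf P)$. ∎

### A.1 Proof of Theorem 1

*Existence.* Requirements (A1) and (A2) are immediate. Under a lossless reduction, the ratio $p/q$ and the conditional laws of $L$ are functions of $Z$. Hence the image of $S$ is the geometric shared distribution of the reduced problem. With an irrelevant feature, (2) is a product measure with first factor $S$. This proves (A3).

For (A4), write $P=pk$ and $P'=p'k'$, with conditional laws $k,k'$, and let $H=H(\mathbf P,\mathbf P')$. Marginalization does not increase Hellinger distance, so Cauchy–Schwarz gives
$$\int\big|\sqrt{pq}-\sqrt{p'q'}\big|\le2H.$$
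Using $\|k(x)-k'(x)\|\le2H(k(x),k'(x))$ and Cauchy–Schwarz again,

$$\int\sqrt{pq}\,\|k-k'\|\le2H(pk,pk')\le2H(pk,p'k')+2H(p'k',pk')\le4H.$$

Thus $\|\sqrt{pq}\,k-\sqrt{p'q'}\,k'\|\le6H$. After normalization, the distance is at most $12H/\kappa$. The same bound holds for $Q$, and $\Psi$ is Lipschitz.

*Uniqueness.* Suppose first that $P_X$ and $Q_X$ are equivalent and that $h=\frac12\log(q/p)$ is bounded. Take $\varepsilon$ small. In $\mathbf P[1,h,\varepsilon]$ the common support is $\{U=\circ\}$, and there both feature densities equal $\varepsilon\sqrt{pq}$. Proposition 1, Lemma 1 and (A1) give

$$F(\mathbf P)=F(\mathbf P[1,h,\varepsilon])=\Psi(P^S_L,Q^S_L).$$

In general, replace $p$ by $(1-\delta)p+\delta q$ and $q$ by $(1-\delta)q+\delta p$, keeping fixed versions of the conditional laws. The log ratio is now bounded and the overlap has not decreased. Let $\delta\to0$ and apply (A4) to both sides. ∎

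### A.2 Proof of Theorem 2

Let $\mathbf P$ and $\mathbf P'$ have the same triple $(\Lambda_P,\Lambda_Q,\Lambda_S)$.

Suppose first that in both problems $\log(q/p)$ is bounded on the common support. Take $h=\frac12\log(q/p)$ on $\mathcal C$ and $h=0$ elsewhere. In $\mathbf P[1,h,\varepsilon]$, both feature densities equal $\delta s$ on the common support, where $\delta=\varepsilon\rho$. Define

- $Z=(k_P(X),k_Q(X))$ on the common support,
- $Z=(1,k_P(X))$ on the part charged only by the first domain,
- $Z=(2,k_Q(X))$ on the part charged only by the second.

The conditional law of $(T,L)$ given the features is a function of $Z$, so this reduction is lossless.

In the first domain, $Z$ has law $\delta\Lambda_S$ on the common part and $\Lambda_P-\delta\Lambda_S^{(1)}$ on the rest, where $\Lambda_S^{(1)}$ is the first marginal. The second domain is analogous. So the reduced problem is determined by the triple and $\delta$. Choose the two values of $\varepsilon$ so that $\delta$ is the same for $\mathbf P$ and $\mathbf P'$. Proposition 1 gives $F(\mathbf P)=F(\mathbf P')$.

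For the general case, let $a$ be a $[0,1]$-valued function of $x$. Let $\mathbf P^a$ have an extra feature that equals $\circ$ with probability $a(X)$ and otherwise equals $T$. This preserves $\Lambda_P$ and $\Lambda_Q$. On the new common support the density ratio is unchanged, and the shared density is proportional to $as$.

Let $\mathcal C_m=\{x\in\mathcal C:|\log(q/p)|\le m\}$ and $g_m=S(\mathcal C_m\mid k_P(X),k_Q(X))$. Define $g_m'$ likewise for $\mathbf P'$. Both are functions of the pair $(k_P,k_Q)$, and both tend to $1$ almost everywhere under $\Lambda_S$. Put $a_m=1$ off $\mathcal C$ and

$$a_m=\mathbf 1_{\mathcal C_m}\,\frac{\min(g_m,g_m')}{g_m}\quad\text{on }\mathcal C,$$

with $0/0=0$. Define $a_m'$ symmetrically.

For large $m$, the problems $\mathbf P^{a_m}$ and $(\mathbf P')^{a_m'}$ have positive overlap and bounded log ratios on their common supports. They have the same triple, whose last entry is proportional to $\min(g_m,g'_m)\Lambda_S$. So $F$ agrees on them.

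Since $a_m\to1$ almost everywhere, $\mathbf P^{a_m}$ converges in Hellinger distance, and hence in overlap, to a relabeling of $\mathbf P$. The same holds for $\mathbf P'$. Requirement (A4) completes the proof. ∎

### A.3 Proof of Theorem 3

By condition 2, $F_{12}$ ignores the conditional laws on $\{p_1=0\}$ and on $\{p_2=0\}$. For $k\ge3$ it ignores those on $\{p_k=0\}$, because $F_{12}=F_{1k}+F_{k2}$. So $F_{12}$ satisfies (A2).

Let $X$ be uniform on $\{0,1\}$ in every domain. Let $L=X$ in domain 2 and $L=0$ in the others. By condition 1, $F_{12}=1/2$.

Apply Proposition 1 successively for $i=1,\dots,K$, each time with $h=X$ and $\varepsilon=1/3$. This appends features $U_1,\dots,U_K$ without changing $F_{12}$. The common support is $\{U_1=\dots=U_K=\circ\}$. On it, every domain gives the value $X=x$ mass

$$\tfrac12\,\varepsilon^K e^{x}e^{-(K-1)x}.$$

Lemma 1 and condition 1 now give $F_{12}=1/(1+e^{K-2})$. This differs from $1/2$ when $K\ge3$. ∎

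## B Proof of the square-root law

We encode an appended feature as a measure on the line, so that irrelevant features act by convolution. One family of irrelevant features upgrades (A4) to a Lipschitz bound in total variation. A second family, with prescribed Fourier zeros, then makes the cost of moving an atom arbitrarily small.

Fix $F$ satisfying (A3) and (A4), a problem $\mathbf P$, a domain $i$ and a measurable set $\mathcal X_0$ of feature values.

An *experiment* is a pair $B=(\mu,\mu')$ of laws that are not mutually singular. Its *spectrum* $\sigma_B$ is the image of the measure $\sqrt{d\mu\,d\mu'}$ under $\ell=\frac12\log(d\mu/d\mu')$. Under $\mu$, the statistic $\ell$ has law $e^{\ell}\sigma_B$ plus an atom at $+\infty$. Under $\mu'$, it has law $e^{-\ell}\sigma_B$ plus an atom at $-\infty$. The spectra are therefore exactly the nonzero nonnegative measures $\sigma$ on $\mathbb R$ with

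$$\int e^{\ell}\,d\sigma\le1\quad\text{and}\quad\int e^{-\ell}\,d\sigma\le1 .$$

The spectrum of a product of experiments is the convolution of their spectra. The trivial experiment has spectrum $\delta_0$.

Given experiments $B$ and $C$, append to $\mathbf P$ a feature drawn from $B$ when $X\in\mathcal X_0$ and from $C$ otherwise. Use the first law of the experiment in domain $i$ and the second law in the other domains. Replacing this feature by its sufficient statistic $\ell$ is lossless. So the resulting value of $F$ is a function $G(\sigma_B,\sigma_C)$ of the two spectra.

The function $G$ has two properties. First, (A3b) gives

$$G(\sigma*\nu,\ \tau*\nu)=G(\sigma,\tau)\qquad\text{for all spectra }\sigma,\tau,\nu. \tag{4}$$

Second, for each $\kappa>0$ there is $M'_\kappa$ such that, for experiments $B,\tilde B$ on a common space,

$$|G(\sigma_B,\tau)-G(\sigma_{\tilde B},\tau)|\le M'_\kappa H(B,\tilde B)\qquad\text{if }\|\sigma_B\|,\|\sigma_{\tilde B}\|,\|\tau\|\ge\kappa. \tag{5}$$

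Indeed, $\int\min(d\mu,d\mu')\ge\|\sigma_B\|^2/2$ by Cauchy–Schwarz. So both enlarged problems have overlap at least $\omega(\mathbf P)\kappa^2/2$. Their Hellinger distance is at most $\sqrt K\,H(B,\tilde B)$, and (A4) applies.

The next two lemmas are proved in Sections B.2 and B.3.

**Lemma 2.** *For each $\kappa\in(0,1]$ there is $C_\kappa<\infty$ with the following property. If $\sigma,\tilde\sigma$ are finitely supported spectra, $\tau$ is a spectrum, $\|\min(\sigma,\tilde\sigma)\|\ge\kappa$ and $\|\tau\|\ge\kappa$, then*
$$|G(\sigma,\tau)-G(\tilde\sigma,\tau)|\le C_\kappa\|\sigma-\tilde\sigma\|.$$

**Lemma 3.** *For each $\gamma>0$ there is an integer $m$ such that the following holds for every $\gamma'>0$. There are finitely supported real signed measures $\varphi_0,\dots,\varphi_J$ on $\mathbb Z$, and probability measures $\nu_1,\dots,\nu_J$ on $\{-m,\dots,m\}$, with*
$$\delta_1-\delta_0=\sum_{j=0}^J\varphi_j,\qquad\|\varphi_0\|\le\gamma,\qquad\sum_{j=1}^J\|\varphi_j*\nu_j\|\le\gamma'.$$

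It is essential that $m$ does not depend on $\gamma'$. This keeps the overlap bounded below while the cost tends to zero.

### B.1 Proof of Proposition 1

We first show that for a real number $a\ne0$ with $\varepsilon e^{|a|}<1$,

$$G(\varepsilon\delta_a,\delta_0)=G(\varepsilon\delta_0,\delta_0). \tag{6}$$

Fix $\gamma>0$, take $m$ from Lemma 3, and put $\lambda=e^{-m|a|}$. Then fix $\gamma'>0$ and transfer the measures of Lemma 3 to the lattice $a\mathbb Z$. Each $\lambda\nu_j$ is a spectrum.

Let $\beta$ be a positive multiple of counting measure on the union of the supports of the $\varphi_j$. Choose it small enough that
$$\|\beta\|\le\gamma\qquad\text{and}\qquad\varepsilon e^{|a|}+2\int e^{|\ell|}\,d\beta\le1.$$
Choose an integer $N$ large enough that $(\varepsilon/N)\sum_j|\varphi_j|\le\beta$.

Move from $\varepsilon\delta_0+\beta$ to $\varepsilon\delta_a+\beta$ in $N$ rounds. In each round, add $(\varepsilon/N)\varphi_0,\dots,(\varepsilon/N)\varphi_J$ one after another. A round starts at $\bar\sigma+\beta$, where $\bar\sigma$ is a convex combination of $\varepsilon\delta_0$ and $\varepsilon\delta_a$. Every measure in that round lies between $\bar\sigma$ and $\bar\sigma+2\beta$. Hence each is a spectrum and dominates $\bar\sigma$, which has mass $\varepsilon$.

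By Lemma 2, a step with $j=0$ changes $G(\cdot,\delta_0)$ by at most $C_\varepsilon\gamma/N$.

For a step with $j\ge1$, use (4) to write
$$G(\sigma,\delta_0)=G(\sigma*\lambda\nu_j,\ \lambda\nu_j)$$
at both of its ends. Both convolved measures dominate $\bar\sigma*\lambda\nu_j$, which has mass $\lambda\varepsilon$. By Lemma 2, the change is at most $C_{\lambda\varepsilon}\|\varphi_j*\nu_j\|/N$.

Adding $\beta$ at the start and removing it at the end cost at most $C_\varepsilon\gamma$ each. In total,

$$|G(\varepsilon\delta_a,\delta_0)-G(\varepsilon\delta_0,\delta_0)|\le3C_\varepsilon\gamma+C_{\lambda\varepsilon}\gamma'.$$

Let $\gamma'\to0$ and then $\gamma\to0$. This proves (6).

Now consider $\mathbf P[i,h,\varepsilon]$. If $h=0$, the feature $U$ is irrelevant and the claim is (A3b).

If $h$ takes finitely many values, pass from $0$ to $h$ one level set at a time. To change the value on a level set $\mathcal X_0$ from $0$ to $a$, take as base problem the one in which $U$ is drawn as before off $\mathcal X_0$ and is constant on $\mathcal X_0$. Up to relabeling, the problems before and after the change append on $\mathcal X_0$ experiments with spectra $\varepsilon\delta_0$ and $\varepsilon\delta_a$. By (6), $F$ does not change.

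Finally, approximate a bounded measurable $h$ uniformly by simple functions of no larger sup norm. The problems converge in Hellinger distance, with overlap at least $\varepsilon e^{-\|h\|_\infty}\omega(\mathbf P)$. Apply (A4). ∎

### B.2 Proof of Lemma 2

We can pass from $\sigma$ to $\min(\sigma,\tilde\sigma)$ and then to $\tilde\sigma$ one atom at a time. So it suffices to treat $\tilde\sigma=\sigma+b\delta_a$, with $b>0$ and $\|\sigma\|\ge\kappa$.

We use only (4) and (5). These are preserved when the two laws in every experiment are exchanged, which reflects all spectra. We may therefore assume $r:=e^a\le1$.

*Experiments as random variables.* Let $W\ge0$ be a random variable on a standard Borel probability space $(\Omega,\mathbb P)$, with $0<EW^2\le1$. Adjoin a point $\star$ to $\Omega$ and define

$$B(W)=\big(W^2\,\mathbb P+(1-EW^2)\delta_\star,\ \mathbb P\big).$$

Its spectrum is $A\mapsto E[W;\log W\in A]$, which has mass $EW$ and depends only on the law of $W$. Multiplying independent variables convolves their spectra.

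The function $x\mapsto\sqrt{1-x^2}$ is 1-Lipschitz on $[0,1/\sqrt2]$. Hence variables $V,\tilde V$ on the same space, with second moments at most $1/2$, satisfy

$$H(B(V),B(\tilde V))\le\sqrt2\,\|V-\tilde V\|_2. \tag{7}$$

Represent $\sigma$ by the variable $W$ with $\mathbb P(W=e^\ell)=e^{-\ell}\sigma(\{\ell\})$ and remaining mass at $0$. The variable $\tilde W$ that represents $\tilde\sigma$ is obtained by moving probability $b/r$ from $0$ to $r$.

*The irrelevant feature.* Take $I$ and $\zeta$ independent of each other and of $W,\tilde W$, with

$$\mathbb P(I=k)=2^{-k-1}\quad(k\ge0),\qquad\mathbb P(\zeta>y)=(1+y)^{-4}\quad(y\ge0).$$

Put $\xi=r^I\zeta$. Since $E\zeta=E\zeta^2=1/3$, we have $E\xi\ge1/6$ and $E\xi^2\le1/3$.

The density $f$ of $\xi$ is positive and nonincreasing on $(0,\infty)$. The law of $\xi$ is the equal mixture of the laws of $\zeta$ and $r\xi$. So $f\ge g/2$, where $g$ is the density of $r\xi$.

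Let $g_k$ be the density of $r^{k+1}\zeta$. Direct integration gives $\int_0^\infty\mathbb P(r^{k+1}\zeta>y)^2/g_k(y)\,dy=r^{2k+2}/8$. Since $g=\sum_k2^{-k-1}g_k$, Cauchy–Schwarz yields

$$\int_0^\infty\frac{\mathbb P(r\xi>y)^2}{f(y)}\,dy\le2\sum_{k\ge0}2^{-k-1}\,\frac{r^{2k+2}}8\le\frac{r^2}4. \tag{8}$$

*A lower bound on densities.* From $EW\ge\kappa$ and $EW^2\le1$ we get $E[W;\ \kappa/4\le W\le4/\kappa]\ge\kappa/2$. By Cauchy–Schwarz, $W$ lies in this interval with probability at least $\kappa^2/4$.

For $w$ in the interval, the density $4w^4(w+y)^{-5}$ of $w\zeta$ is at least $(\kappa/4)^4$ times the density of $\zeta$. Scaling by $r^k$ and mixing shows that the law of $W\xi$ dominates $cf(y)\,dy$, where $c=\kappa^6/1024$. The same holds for $\tilde W\xi$.

*Coupling.* Let $D$ and $\tilde D$ be the distribution functions of $W\xi$ and $\tilde W\xi$. For $y\ge0$,
$$D(y)-\tilde D(y)=\frac br\,\mathbb P(r\xi>y).$$
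Let $V\le\tilde V$ be their quantile coupling. For $0\le x<y$, monotonicity of $f$ gives

$$\mathbb P(V\le x,\ \tilde V>y)=\big(D(x)-\tilde D(y)\big)_+\le\big(D(y)-\tilde D(y)-cf(y)(y-x)\big)_+.$$

Integrating first in $x$ and then using (8),

$$E(\tilde V-V)^2=2\iint_{0\le x<y}\mathbb P(V\le x,\ \tilde V>y)\,dx\,dy\le\int_0^\infty\frac{(D-\tilde D)^2}{cf}\le\frac{b^2}{4c}.$$

This bound does not depend on $r$.

Let $\nu$ be the spectrum of $B(\xi)$. The experiments $B(V)$ and $B(\tilde V)$ have spectra $\sigma*\nu$ and $\tilde\sigma*\nu$. These spectra and $\tau*\nu$ have mass at least $\kappa/6$, and $EV^2,E\tilde V^2\le1/3$. By (4), (5) and (7),

$$|G(\sigma,\tau)-G(\tilde\sigma,\tau)|\le\frac{M'_{\kappa/6}}{\sqrt{2c}}\;b.\qquad∎$$

### B.3 Proof of Lemma 3

Write $\hat\psi(\vartheta)=\sum_k\psi(k)e^{\mathrm ik\vartheta}$ for $\vartheta$ on the circle. We use the following form of Carlson's inequality. Suppose $\hat\psi$ is smooth and supported on a set of measure at most $4\eta$, where $\eta\le1$. Suppose also that $|\hat\psi|\le A$ and $|\hat\psi'|\le A/\eta$. Then Cauchy–Schwarz and Parseval give

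$$\|\psi\|^2\le\Big(\sum_k\frac1{1+\eta^2k^2}\Big)\cdot\frac1{2\pi}\int\big(|\hat\psi|^2+\eta^2|\hat\psi'|^2\big)\le CA^2, \tag{9}$$

with $C$ an absolute constant.

*Low frequencies.* For small $\eta_0$, choose a smooth even $\chi_0$ with values in $[0,1]$. Take it equal to $1$ on $[-\eta_0,\eta_0]$, supported in $[-2\eta_0,2\eta_0]$, and with $|\chi_0'|\le2/\eta_0$. Define $\psi_0$ by $\hat\psi_0=(e^{\mathrm i\vartheta}-1)\chi_0$. By (9), $\|\psi_0\|=O(\eta_0)$.

Fix $\eta_0$ so that $\|\psi_0\|\le\gamma/2$, and put $m=\lceil4\pi/\eta_0\rceil$. From now on, constants may depend on $\eta_0$.

*Other frequencies.* Let $\eta\le\eta_0/2$. Using a smooth partition of unity, write $1-\chi_0=\sum_{j=1}^J\chi_j$ with $J=O(1/\eta)$. Here each $\chi_j$ is even, takes values in $[0,1]$ and has derivative $O(1/\eta)$. It is supported within distance $\eta$ of $\pm\vartheta_j$, for some $\vartheta_j\in[\eta_0/2,\pi]$.

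Define $\psi_j$ by $\hat\psi_j=(e^{\mathrm i\vartheta}-1)\chi_j$. The sequences $\psi_0,\dots,\psi_J$ are real and summable, and their sum is $\delta_1-\delta_0$.

Let $k_j=\lfloor\pi/\vartheta_j\rfloor$. Then $\pi\ge k_j\vartheta_j\ge\max(\vartheta_j,\pi-\vartheta_j)\ge\pi/2$, so $c_j:=\cos(k_j\vartheta_j)\le0$. Therefore

$$\hat\nu_j(\vartheta)=\Big(\frac{\cos(k_j\vartheta)-c_j}{1-c_j}\Big)^2$$

is the transform of a probability measure $\nu_j$ on $\{-2k_j,\dots,2k_j\}\subseteq\{-m,\dots,m\}$.

This transform vanishes to second order at $\pm\vartheta_j$. On the support of $\chi_j$ we have $|\hat\nu_j|\le k_j^2\eta^2$ and $|\hat\nu_j'|\le2k_j^2\eta$. So $\hat\psi_j\hat\nu_j$ is $O(\eta^2)$ and its derivative is $O(\eta)$. By (9), $\|\psi_j*\nu_j\|=O(\eta^2)$, and hence

$$\sum_{j=1}^J\|\psi_j*\nu_j\|=O(\eta).$$

Choose $\eta$ so that this sum is at most $\gamma'/2$. For $j\ge1$, let $\varphi_j$ be a finite truncation of $\psi_j$, with total truncation error at most $\min(\gamma,\gamma')/2$. Finally put $\varphi_0=\delta_1-\delta_0-\sum_{j\ge1}\varphi_j$. ∎

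## C Proofs for statistical properties

### C.1 Proof of Proposition 2

Let $\Delta=|F(\mathbf P)-F(\mathbf P')|$ and $H=H(\mathbf P,\mathbf P')$. The two sampling laws have Hellinger affinity $\varrho=\prod_i(1-H^2(P_i,P_i')/2)^n$. It lies between $1-nH^2/2$ and $e^{-nH^2/2}$.

The integral of the minimum of the two sampling densities lies between $\varrho^2/2$ and $\varrho$. The two-point lower bound and the likelihood ratio test therefore give
$$\Delta\varrho^2/4\le r_n\le\Delta\varrho.$$

Under (A4), $r_n\le M_\kappa He^{-nH^2/2}\le M_\kappa/\sqrt n$.

Conversely, suppose $r_n\le C/\sqrt n$ for all $n$. For $0<H\le1$, take $n=\lfloor H^{-2}\rfloor$. Then $\varrho\ge1/2$, so $\Delta\le16\sqrt2\,CH$. For $H>1$, use the boundedness of $F$. ∎

### C.2 Proof of Proposition 3

Condition on the auxiliary data. By definition,

$$\hat\rho\,(\hat\theta_P-\theta_P)=P_n\Big[\hat w\Big(L-\frac{\hat R_P+\theta_P}2\Big)\Big]+Q_n\Big[\frac{\hat R_P-\theta_P}{2\hat w}\Big].$$

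Since $\int\sqrt{pq}\,(R_P-\theta_P)=0$, the mean of the right side equals

$$E_P\big[(\hat w-u)(R_P-\hat R_P)\big]+\frac12\int(\hat R_P-\theta_P)\Big(\sqrt{p\hat w}-\sqrt{q/\hat w}\Big)^2.$$

This is $o_p(n^{-1/2})$ by assumption.

The two averaged functions converge in probability, in $L^2(P)$ and $L^2(Q)$ respectively, to those in the proposition. For the second, use $E_Q[v^2(\hat R_P-R_P)^2]\le E_P(\hat R_P-R_P)^2$. Both limits have mean zero. By Chebyshev's inequality, replacing the centered functions with their limits costs $o_p(n^{-1/2})$.

Also $\hat\rho\to\rho$ in probability, which gives the expansion. By (3), the two limits have variances at most $1$ and $1/4$. ∎

### C.3 Proof of Theorem 4

*(a)* We first note a consequence of invariance. If $p_i(x')=\lambda p_i(x)$ for all $i$, with $\lambda$ rational, then $S(x')=\lambda S(x)$. To see this, split $x$ and $x'$ into pieces that all have the same probability vector. Relabeling shows that the pieces have equal shared mass, and merging them recovers $S$.

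Define $\mathbf p$ on $\{0,\dots,K\}$ by

$$p_i(0)=\tfrac12,\qquad p_i(i)=b/n,\qquad p_i(j)=b\quad(j\ne0,i),$$

where $2b=1/(K-1+1/n)\in[1/K,1]$. Its overlap is at least $1/2$.

The laws $S(\mathbf p^{\otimes N})$, $N\ge1$, are exchangeable and consistent. By de Finetti's theorem, there is a random probability vector $(\pi_0,\dots,\pi_K)$ with

$$S(\mathbf p^{\otimes N})(x_1,\dots,x_N)=E[\pi_{x_1}\cdots\pi_{x_N}].$$

In every domain, the word $(1,\dots,K)$ is $\lambda=(2b)^K/n$ times as likely as the word $(0,\dots,0)$ of the same length. Put $A=\pi_1\cdots\pi_K$ and $B=\pi_0^K$. Applying the first paragraph to concatenations of these two words gives
$$EA^2=\lambda\,E[AB]=\lambda^2EB^2.$$
Hence $E(A-\lambda B)^2=0$, so $A=\lambda B$ almost surely.

By the arithmetic–geometric mean inequality,

$$1-\pi_0\ge KA^{1/K}=2bK\,n^{-1/K}\pi_0\ge n^{-1/K}\pi_0.$$

Thus $1-\pi_0\ge n^{-1/K}/2$. Taking expectations, $S(\mathbf p)(i)\ge n^{-1/K}/(2K)$ for some $i\ge1$.

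Consider two problems that differ only in whether $R_i(i)$ is $0$ or $1$. Their values of $\theta_i$ differ by $S(\mathbf p)(i)$. With probability at least $1-b\ge1/2$, the sample from domain $i$ misses the point $i$, and then the data carry no information about the difference. The minimax error is therefore at least $S(\mathbf p)(i)/4$.

*(b)* For the lower bound, take $i$ with $t_i=t_*$. Use two feature values, with $p_i=(n,1)/(n+1)$ and every other marginal uniform. The second value has shared mass $1/(1+n^{t_*})\ge n^{-t_*}/2$. The sample from domain $i$ misses it with probability at least $1/e$. The same two-point argument gives the bound.

For the upper bound, fix $i$. Let $V=p_i^{-1}\prod_jp_j^{t_j}$ and $z=E_{P_i}V\ge\omega\ge1/2$, so that $\theta_i=E_{P_i}[VL]/z$. Hölder's inequality gives

$$E_{P_i}V^{1/(1-t_i)}=\sum_x\prod_{j\ne i}p_j(x)^{t_j/(1-t_i)}\le1.$$

Hence $E_{P_i}V^\alpha\le1$ for $\alpha=1/(1-t_*)\in(1,2]$.

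Estimate $E_{P_i}[VL]$ by the sample mean of $\min(V,M)\,L$, with $M=n^{1/\alpha}$. The bias is at most $M^{1-\alpha}=n^{-t_*}$. The variance is at most $M^{2-\alpha}/n=n^{-2t_*}$. Dividing by $z$ gives an expected error of at most $4n^{-t_*}$. ∎
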